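\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{Mixture Proposals Make the Relaxation Time of Random Walk
Metropolis-Hastings Polylogarithmic in the Condition Number of a Strongly
Log-Concave Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing explicit bounds on the geometric rate $\rho$ of random walk
Metropolis-Hastings deteriorate at least polynomially in the condition number
$\kappa$ of the target. This can be avoided with a symmetric increment
distribution that depends on the target but not on the current state. Suppose
the negative log-density on $\R^p$ is strongly convex and its Hessian is bounded
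by an affine function of the norm of its gradient, with $\kappa$ the normalized
size of the coefficients. Then a mixture of $O(\log^2(\kappa p))$ centered
Gaussian proposals achieves
$1-\rho\ge c/\{p^3\log(2p)\log^2(\kappa p)\}$.
For Bayesian logistic and Poisson regression with a standard normal prior and
arbitrary rational data, a deterministic polynomial time algorithm finds a
proposal for which $1/(1-\rho)$ is polynomial in the bit length of the data.

Lower bounds show that both the logarithm and the mixture are needed. Some planar
targets in the class force $1-\rho=O(\log\log\kappa/\log\kappa)$ for every
symmetric proposal, and some force $1-\rho=O(\kappa^{-1/96})$ for every
elliptical proposal. For Poisson regression with the usual spherical Gaussian
proposal, approximating $1-\rho$ within a factor $2^p$ is NP-hard.
\end{abstract}

\section{Introduction}

Bayesian inference for regression models usually relies on Markov chain Monte
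Carlo, and random walk Metropolis-Hastings (RWMH) \cite{Has,Met} is the simplest
general method available. Its output can be given valid standard errors when the
chain is geometrically ergodic \cite{RR}. If $P$ is the transition kernel and $F$
is the target distribution on $\R^p$, this means that for some $\rho<1$
\begin{equation}\label{eq:ge}
d_{TV}(P^t(x,\cdot),F)\le M(x)\rho^t .
\end{equation}
The relaxation time $1/(1-\rho)$ then controls the asymptotic variance of every
square integrable function.

The classical conditions for \eqref{eq:ge} \cite{JH,RT96} give no value for
$\rho$. Bhattacharya and Jones \cite{BJ} made the underlying drift and
minorization argument explicit for spherically symmetric proposals, with the aim
of bounding $\rho$ by functions of the data in Bayesian generalized linear
models. Their minorization constant is exponentially small in the size of the
log-density over a large ball. Their regression upper bounds also require a
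cumulant function with a bounded first or second derivative, which leaves out
Poisson regression. This raises two questions. Can RWMH be given a polynomial
relaxation time on \emph{every} data set? Can the rate of a given RWMH algorithm
be bounded sharply by a tractable function of the data?

For logistic and Poisson regression with a standard normal prior, the answer to
the first question is yes. It follows from a general result for strongly
log-concave targets whose curvature is controlled by their gradient through a
constant $\kappa$ (Assumption~\ref{as:target}). When the gradient is Lipschitz,
$\kappa$ may be taken to be the usual condition number. A target-dependent
mixture of centered Gaussian proposals is constructed for which
\begin{equation}\label{eq:headline}
1-\rho\ \ge\ \frac{c}{p^3\log(2p)\,\log^2(\kappa p)} .
\end{equation}
The chain is an ordinary RWMH chain. Its increments are independent and
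identically distributed, and each iteration evaluates the density once. See
Theorem~\ref{thm:main} and Proposition~\ref{prop:round}. For regression with
rational data, a version with $p^6$ in place of $p^3\log(2p)$ can be computed in
deterministic polynomial time (Theorem~\ref{thm:glm}).

The proposal uses several covariance shapes, and it has to. Theorem~\ref{thm:lower}
shows that in the plane a single shape can cost a power of $\kappa$, however the
step length is randomized. It also shows that no symmetric proposal removes the
dependence on $\kappa$ altogether. The same obstruction answers the second
question negatively for Poisson regression, unless $\mathrm{P}=\mathrm{NP}$. It is
NP-hard to distinguish data on which the $N(0,I/p)$ proposal has relaxation time
$O(p)$ from data on which every elliptical proposal has exponential relaxation
time (Theorem~\ref{thm:hard}).

The closest earlier bounds are for a single Gaussian proposal. Andrieu, Lee,
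Power and Wang \cite{ALPW} proved $1-\rho\ge c/(\kappa p)$ for strongly
log-concave targets with Lipschitz gradient. Power \cite{Pow} extended their
approach to the smoothness class used here, again with polynomial dependence on
the smoothness constants. Bound \eqref{eq:headline} is exponentially better in
$\kappa$ and worse in $p$. It improves on \cite{ALPW} once $\kappa$ exceeds $p^2$
by logarithmic factors. Linear preconditioning is studied in \cite{HL}, random
step sizes in \cite{GLR}, and lower bounds on $\rho$ from rejection probabilities
in \cite{BrJ,RT96}. Complexity bounds for generalized linear models under
probabilistic assumptions on the data appear in \cite{CZ}. On convex bodies,
hit-and-run \cite{LV} and the multiscale walks of \cite{NRS} leave corners
quickly by using steps that depend on the current state. The argument along rays
used below is in the spirit of \cite{NRS}. Hardness of estimating convergence
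times was proved in \cite{BBM} for chains specified by arbitrary circuits.

Section~\ref{sec:setup} fixes notation and the class of targets.
Section~\ref{sec:upper} constructs the proposal and bounds its rate.
Section~\ref{sec:glm} treats regression, and Section~\ref{sec:lower} contains the
lower bounds and the hardness result. Proofs are collected in the appendices.

\section{RWMH and Its Geometric Rate}\label{sec:setup}

Let $F$ have density $f\propto e^{-U}$ on $\R^p$, and let $q$ be a density with
$q(z)=q(-z)$. Put $\alpha(x,y)=1\wedge f(y)/f(x)$ and
$a(x)=\int\alpha(x,y)q(y-x)\,dy$. The RWMH kernel is
\[
P(x,dy)=\alpha(x,y)q(y-x)\,dy+(1-a(x))\,\delta_x(dy).
\]
From now on $\rho$ is the norm of $P$ on the mean zero functions in $L^2(F)$. By
reversibility, no smaller number can serve in \eqref{eq:ge} \cite{RT01}. With
$\mathcal E(h)=\frac12\iint(h(x)-h(y))^2F(dx)P(x,dy)$,
\begin{equation}\label{eq:var}
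1-\rho\le\inf_h\frac{\mathcal E(h)}{\Var_F(h)},
\end{equation}
where the infimum is over bounded $h$ of positive variance. Equality holds when
$P$ is a positive operator. This is so when $q$ is a mixture of centered
Gaussians, because $q$ is then positive definite and
$f(x)\wedge f(y)=\int_0^\infty1\{f(x)>s\}1\{f(y)>s\}\,ds$; compare \cite{RU}.

The letters $c$ and $C$ denote positive universal constants whose values may
change between appearances.

\begin{assumption}\label{as:target}
$U$ is twice continuously differentiable, and there are $m>0$ and $\kappa\ge2$
such that, for all $x$,
\[
mI\ \le\ \nabla^2U(x)\ \le\ \kappa\left(m+\sqrt m\,\|\nabla U(x)\|\right)I .
\]
\end{assumption}

The upper bound is the $(L_0,L_1)$-smoothness condition of \cite{ZHSJ}. It holds
with $\kappa=2\vee L/m$ if $\nabla U$ is $L$-Lipschitz, and it also permits
exponential growth of $U$.

\section{An Upper Bound on the Geometric Rate}\label{sec:upper}

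Normalize $U$ so that $\min U=0$. Set
\[
\ell_j=48p\,2^j,\qquad K_j=\{U\le\ell_j\},\qquad j=0,\dots,J,
\]
where $J$ is the least integer with $\ell_J\ge10^7\kappa^2p^2$. The proposal is
built from ellipsoids that approximate these level sets.

\begin{assumption}\label{as:round}
For $0\le j\le J$ there are points $c_j$ and invertible matrices $M_j$ such that
the ellipsoids $E_j=\{M_jw:\|w\|\le1\}$ satisfy, for some $D\ge1$,
\[
c_j+E_j\subset\{U\le\ell_j/4\},\qquad K_j\subset c_j+DE_j .
\]
Moreover, $\psi$ is such that every Lipschitz $\varphi$ satisfies
\begin{equation}\label{eq:psi}
\inf_{b\in\R}\int_{K_0}|\varphi-b|\,dF
\le\psi\int_{K_0}\|M_0^{\mathsf T}\nabla\varphi\|\,dF .
\end{equation}
\end{assumption}

Let $q$ be the equally weighted mixture of the centered Gaussian densities
$q_{jk}$ and $q_*$ with respective covariance matrices
\begin{equation}\label{eq:prop}
4^{-k}M_jM_j^{\mathsf T}\quad(0\le j\le J,\ 0\le k\le2\log_2\ell_J)
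\qquad\text{and}\qquad\frac{I}{m(120\kappa p)^2}.
\end{equation}
The number of components is $N\le C\log^2(\kappa p)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:target} and~\ref{as:round} hold and let $q$ be the mixture
\eqref{eq:prop}. Then $\rho\le1-\gamma$, where
\[
\gamma=\frac{c}{N\,p\,(D+p\psi)^2}.
\]
Furthermore, for all $x\in\R^p$ and $t\ge1$,
\[
d_{TV}(P^t(x,\cdot),F)\le
\left(1+4\sqrt{\frac{Nq(0)}{f(x)}}\right)(1-\gamma)^t .
\]
\end{theorem}
\begin{proof}
The proof occupies Appendices~\ref{app:prelim} and~\ref{app:main}.
\end{proof}

Assumption~\ref{as:round} places no further restriction on the target.

\begin{proposition}\label{prop:round}
Under Assumption~\ref{as:target}, Assumption~\ref{as:round} can be met with
$D\le Cp$ and $\psi\le C\sqrt{\log(2p)}$. The resulting proposal satisfies
\eqref{eq:headline}.
\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app:round}.
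\end{proof}

The reason $\kappa$ enters only through $N$ is as follows. Suppose that at $x$,
steps of shape $E_j$ must be shrunk to a tiny size $\varrho$ to keep $U$ nearly
constant. Convexity then forces $f$ to decay on the scale $\varrho$ along the ray
from $c_j$, beyond $x$. So the mass that has to pass through $x$ on its way
toward $c_j$ is also proportional to $\varrho$, and the two factors cancel.

\section{Application to Bayesian Logistic and Poisson Regression}\label{sec:glm}

Let $x_1,\dots,x_n\in\R^p$ be covariates and $y_1,\dots,y_n$ responses. With a
$N(0,I)$ prior the posterior has, up to an additive constant,
\begin{equation}\label{eq:glm}
U(\theta)=\tfrac12\|\theta\|^2+
\sum_{i=1}^n\left\{\Psi(x_i^{\mathsf T}\theta)-y_ix_i^{\mathsf T}\theta\right\}.
\end{equation}
Here $\Psi(s)=\log(1+e^s)$ and $y_i\in\{0,1\}$ for logistic regression, while
$\Psi(s)=e^s$ and $y_i\in\{0,1,2,\dots\}$ for Poisson regression. Define
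\[
R=2+\sum_{i=1}^n(1+y_i)(1+\|x_i\|).
\]
For logistic regression put $\chi=1$. For Poisson regression let $\chi$ be the
least number, not smaller than $1$, such that every feasible system
\begin{equation}\label{eq:chi}
x_i^{\mathsf T}w\ge1\quad(i\in\mathcal I),\qquad\mathcal I\subset\{1,\dots,n\},
\end{equation}
has a solution with $\|w\|\le\chi$. This number is always finite, and $\chi=1$ if
the design contains a column of ones.

\begin{theorem}\label{thm:glm}
Consider the logistic or Poisson posterior \eqref{eq:glm} with arbitrary data.
\begin{enumerate}
\item[(i)] Assumption~\ref{as:target} holds with $m=1$ and $\kappa=5\chi R^3$.
Hence some mixture of centered Gaussian proposals has
\[
1-\rho\ge\frac{c}{p^3\log(2p)\log^2(pR\chi)} .
\]
\item[(ii)] If the data are rational with total bit length $B$, a deterministic
algorithm running in time polynomial in $B$ outputs such a mixture with
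\[
1-\rho\ge\frac{c}{p^6\log^2(pR\bar\chi)} .
\]
Here $\bar\chi=1$ for logistic regression and for Poisson regression with an
intercept, and $\log\bar\chi$ is polynomial in $B$ otherwise. In all cases
$1/(1-\rho)$ is bounded by a polynomial in $B$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts are proved in Appendix~\ref{app:glm}.
\end{proof}

The design may be singular, the data may be separated, and the model may be
misspecified. With an intercept, the sample size and the magnitudes of the
covariates and counts affect the bounds only through their logarithms.

\section{Lower Bounds on the Geometric Rate}\label{sec:lower}

Call $q$ \emph{elliptical} if $q(z)$ is a function of $\|M^{-1}z\|$ for some
invertible $M$. This class contains all proposals considered in \cite{BJ}. It
also contains every preconditioned Gaussian or Student proposal, with any
independent random step size.

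\begin{theorem}\label{thm:lower}
For every sufficiently large $\kappa$ there are two targets on $\R^2$, each with
$I\le\nabla^2U\le\kappa I$, such that
\begin{enumerate}
\item[(i)] for the first, every elliptical proposal has $1-\rho\le C\kappa^{-1/96}$;
\item[(ii)] for the second, every symmetric proposal has
$1-\rho\le C\log\log\kappa/\log\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
The targets are constructed in Appendix~\ref{app:plane}.
\end{proof}

Thus, in the plane, the worst-case relaxation time under the best proposal lies
between $c\log\kappa/\log\log\kappa$ and $C\log^2\kappa$.

Both targets contain narrow wedges far from the mode, a quantitative version of
the ridges in \cite{RT96}. Deciding whether a regression posterior contains such
a wedge is intractable.

\begin{theorem}\label{thm:hard}
Fix an integer $r\ge1$. There is a polynomial time map from pairs consisting of a
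graph on $d\ge2$ vertices and an integer $1\le k<d$ to rational data for the
Poisson posterior \eqref{eq:glm}, with $p=d+1$, such that
\begin{enumerate}
\item[(i)] if the graph has no independent set of size $k+1$, then the
$N(0,I/p)$ proposal has $1-\rho\ge c/p$;
\item[(ii)] otherwise every elliptical proposal has $1-\rho\le4^{-p^r}$.
\end{enumerate}
Consequently it is NP-hard to approximate $1-\rho$ for the $N(0,I/p)$ proposal
within a factor $2^{p^r}$.
\end{theorem}
\begin{proof}
The reduction is given in Appendix~\ref{app:hard}.
\end{proof}

Unless $\mathrm{P}=\mathrm{NP}$, valid upper and lower bounds on $1-\rho$ for this
proposal that are computable in polynomial time must therefore differ by an
exponential factor on some Poisson data. This is so whatever drift function or
spectral method produces them. Theorem~\ref{thm:glm} nevertheless supplies a
proposal with polynomial relaxation time for the same data.

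\section{Final Remarks}

The Dirichlet form is linear in $q$. Averaging a tuned Gaussian proposal with
\eqref{eq:prop} therefore retains at least half of the spectral gap of each, so
the mixture can be used as a safeguard.

The universal constants obtained here are far too conservative to prescribe run
lengths, and the exponent of $p$ is not claimed to be optimal. The hardness result
concerns worst-case Poisson data, with zero counts and covariates of widely
differing magnitudes. It makes no claim about typical data or about logistic
regression.

\appendix

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Preliminary results}\label{app:prelim}

For a log-concave probability measure $\mu$ on $\R^p$, let $\psi_\mu$ be the least
constant such that
$\inf_b\int|\varphi-b|\,d\mu\le\psi_\mu\int\|\nabla\varphi\|\,d\mu$ for all
Lipschitz $\varphi$. Three published bounds will be used.
\begin{enumerate}
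\item[(I1)] If $\mu$ has identity covariance, then
$\psi_\mu\le C\sqrt{\log(2p)}$ \cite{Kla}.
\item[(I2)] If $\mu$ is supported in a ball of radius $D$, then
$\psi_\mu\le CD$ \cite{Bob,LS}.
\item[(I3)] If the negative log-density of $\mu$ has Hessian at least $I$, then
$\psi_\mu\le C$ \cite{BL}.
\end{enumerate}

The overall plan, which combines overlap of transitions with isoperimetry, is
that of \cite{ALPW,LS}. The first lemma is Cheeger's argument \cite{LaS}, written
for pointwise gradients in the sense of \cite{Haj} so that the factor $N$ is not
squared.

\begin{lemma}\label{lem:cheeger}
Let $h$ and $H\ge0$ be bounded and measurable. For $s\in\R$ put
\begin{equation}\label{eq:sets}
S_1=\{h-H>s\},\qquad S_2=\{h+H\le s\},\qquad S_0=(S_1\cup S_2)^c .
\end{equation}
Suppose $F(S_1)\le\Lambda F(S_0)$ for every $s$ with $F(S_1)\le1/2$, and suppose
the same holds with $-h$ in place of $h$. Then
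$\Var_F(h)\le25(\Lambda+1)^2\int H^2\,dF$.
\end{lemma}
\begin{proof}
Assume $0$ is a median of $h$. For $s>0$ we have $F(S_1)\le1/2$ and
$\{h>s\}\subset S_0\cup S_1$. Thus $F(h>s)\le(\Lambda+1)F(|h-s|\le H)$. Multiply
by $2s$, integrate over $s>0$, and add the corresponding bound for $-h$. This gives
\[
\|h\|_2^2\le(\Lambda+1)\int\!\!\int_{h-H}^{h+H}2|s|\,ds\,dF
\le(\Lambda+1)\left(4\|h\|_2\|H\|_2+2\|H\|_2^2\right),
\]
which implies $\|h\|_2\le5(\Lambda+1)\|H\|_2$.
\end{proof}

If measures $\nu$ and $\nu'$ dominate a common measure of mass $\epsilon$, then
Minkowski's inequality gives, for any points $y,y'$,
\begin{equation}\label{eq:mink}
\sqrt\epsilon\,|h(y)-h(y')|\le\|h-h(y)\|_{L^2(\nu)}+\|h-h(y')\|_{L^2(\nu')} .
\end{equation}

For the rest of Appendices~\ref{app:prelim} and~\ref{app:main},
Assumptions~\ref{as:target} and~\ref{as:round} are in force. After translating and
rescaling, $m=1$ and $U(0)=\min U=0$. The next lemma is a standard use of the
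smoothness condition; compare \cite{Pow,ZHSJ}.

\begin{lemma}\label{lem:tail}
For all $x$, $\|\nabla U(x)\|\le1\vee12\kappa U(x)$. If $x\notin K_J$ and
$Z\sim q_*$, then $U(x+Z)\le U(x)-6$ with probability at least $1/5$.
\end{lemma}
\begin{proof}
Let $g=\|\nabla U(x)\|$. For $\|z\|\le1/\kappa$, Gr\"onwall's inequality gives
$1+\|\nabla U(x+z)\|\le e(1+g)$. So if $g\ge1$ and $\|z\|\le1/\kappa$,
\[
U(x+z)\le U(x)+\langle\nabla U(x),z\rangle+3\kappa g\|z\|^2 .
\]
Taking $z=-\nabla U(x)/(6\kappa g)$ yields $0\le U(x)-g/(12\kappa)$.

If $x\notin K_J$, strong convexity gives $g\ge\sqrt{2U(x)}\ge4000\kappa p$. Write
$Z=\sigma\xi$ with $\sigma=1/(120\kappa p)$ and $\xi\sim N(0,I)$. The event
$\{\langle\nabla U(x),\xi\rangle\le-g/2,\ \|\xi\|^2\le10p\}$ has probability at
least $0.3-0.1$. On it, $\|Z\|\le1/\kappa$ and
$U(x+Z)-U(x)\le-\sigma g/2+30\kappa p\sigma^2g=-\sigma g/4\le-6$.
\end{proof}

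Write $\|z\|_j=\|M_j^{-1}z\|$ and define the local scale
\[
\varrho_j(x)=\max\{r\in(0,1]:U\le U(x)+1\text{ on }x+rE_j\}.
\]
If $\varrho_j(x)<1$, there is $v\in E_j$ with
\begin{equation}\label{eq:touch}
U(x+\varrho_j(x)v)=U(x)+1 .
\end{equation}

\begin{lemma}\label{lem:overlap}
Let $x\in K_J$ and $0\le j\le J$. There is a component $q_{jk}$ with the following
property. Whenever $\|y-x\|_j$ and $\|y'-x\|_j$ are at most
$\varrho_j(x)/(32\sqrt p)$,
\[
\int\left\{\alpha(y,z)q_{jk}(z-y)\right\}\wedge
\left\{\alpha(y',z)q_{jk}(z-y')\right\}dz\ge\frac1{16}.
\]
\end{lemma}
\begin{proof}
Write $\varrho=\varrho_j(x)$. Strong convexity shows that every $v\in E_j$ has
$\|v\|\le\sqrt{\ell_J}$. By Lemma~\ref{lem:tail}, $U$ is
$24\kappa\ell_J$-Lipschitz on the convex set $\{U\le\ell_J+1\}$. Hence
\eqref{eq:touch} gives $\varrho\ge1/(24\kappa\ell_J^{3/2})$, and so
$\varrho/(8\sqrt p)\ge\ell_J^{-2}$. Some $k$ in \eqref{eq:prop} therefore satisfies
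\[
\varrho/(8\sqrt p)<2^{-k}\le\varrho/(4\sqrt p).
\]
By convexity and the symmetry of $E_j$, $|U-U(x)|\le1$ on $x+\varrho E_j$. Both
acceptance probabilities are thus at least $e^{-2}$ on this set. By Markov's
inequality the set has mass at least $15/16$ under $q_{jk}(\cdot-x)$. Each of
$q_{jk}(\cdot-y)$ and $q_{jk}(\cdot-y')$ is within total variation distance
$2^{k-1}\varrho/(32\sqrt p)\le1/8$ of $q_{jk}(\cdot-x)$. The integral is therefore
at least $e^{-2}(15/16-1/4)\ge1/16$.
\end{proof}

Let $\Theta_{j,r}(y)=(1-r)y+rc_j$, and put $r_j=24/\ell_j$ and
$\Theta_j=\Theta_{j,r_j}$. Since $r_j\le1/(2p)$, the Jacobian of
$\Theta_{j,r}^{-1}$ is $(1-r)^{-p}\le2$ for $0\le r\le r_j$. Define
\[
\Delta_j(x,r)=U(\Theta_{j,r}^{-1}x)-U(x).
\]
The next lemma is the cancellation described in Section~\ref{sec:upper}.

\begin{lemma}\label{lem:ray}
For all $x$ and $0\le r\le r_j$, $\ \Delta_j(x,r)\ge r/\varrho_j(x)-7$.
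\end{lemma}
\begin{proof}
For $v\in E_j$ we have $x+rv=(1-r)\Theta_{j,r}^{-1}x+r(c_j+v)$. Since $U\ge0$ is
convex,
\[
U(x+rv)\le U(\Theta_{j,r}^{-1}x)+r\ell_j/4\le U(\Theta_{j,r}^{-1}x)+6 .
\]
If $r\le\varrho_j(x)$, take $v=0$. Otherwise $\varrho_j(x)<1$. Then take $v$ from
\eqref{eq:touch}, for which convexity gives $U(x+rv)\ge U(x)+r/\varrho_j(x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a bounded measurable $h$ and define
\[
H(x)^2=16N\int(h(x)-h(y))^2\alpha(x,y)q(y-x)\,dy .
\]
Then $\int H^2dF=32N\mathcal E(h)$, and $H$ is unchanged when $h$ is replaced by
$-h$. Let $S_0,S_1,S_2$ be as in \eqref{eq:sets}, with $F(S_1)\le1/2$. By
Lemma~\ref{lem:cheeger} and equality in \eqref{eq:var}, the bound on $\rho$ will
follow from
\begin{equation}\label{eq:goal}
F(S_1)\le C\sqrt p\,(D+p\psi)\,F(S_0).
\end{equation}
We may assume that $S_1$ is nonempty and $F(S_0)\le0.1$, so that $F(S_2)\ge0.4$.

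\emph{Step 1: separating functions.}
Fix $j$, and let $d_1,d_2$ be the $\|\cdot\|_j$-distances to $S_1,S_2$. Every
component of the mixture is at most $Nq$. So for $y,y'$ as in
Lemma~\ref{lem:overlap}, \eqref{eq:mink} gives $|h(y)-h(y')|\le H(y)+H(y')$. This
is impossible if $y\in S_1$ and $y'\in S_2$. Therefore
$d_1+d_2\ge\varrho_j/(32\sqrt p)$ on $K_J$, where $\varrho_j$ is bounded below. The
function $\varphi_j=d_2/(d_1+d_2)$ is Lipschitz on $K_J$, equals $1$ on $S_1$ and
equals $0$ on $S_2$. Almost everywhere on $K_J$,
\begin{equation}\label{eq:grad}
\|M_j^{\mathsf T}\nabla\varphi_j\|\le\frac{1_{S_0}}{d_1+d_2}
\le\frac{32\sqrt p\;1_{S_0}}{\varrho_j}.
\end{equation}

\emph{Step 2: contraction along rays.}
Let $A_0=K_0$ and $A_j=K_j\setminus K_{j-1}$ for $1\le j\le J$. For $y\in A_j$ the
segment from $y$ to $c_j$ lies in $K_j$, and $\|y-c_j\|_j\le D$. So for almost
every $y\in A_j$,
\[
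|\varphi_j(y)-\varphi_j(\Theta_jy)|\le
D\int_0^{r_j}\|M_j^{\mathsf T}\nabla\varphi_j(\Theta_{j,r}y)\|\,dr .
\]
Integrate against $F$, substitute $x=\Theta_{j,r}y$, and use \eqref{eq:grad}:
\begin{gather*}
\int_{A_j}|\varphi_j-\varphi_j\circ\Theta_j|\,dF
\le64D\sqrt p\int_{S_0}\omega_j\,dF,\\
\omega_j(x)=\frac1{\varrho_j(x)}\int_0^{r_j}
1\{\Theta_{j,r}^{-1}x\in A_j\}\,e^{-\Delta_j(x,r)}\,dr .
\end{gather*}
Lemma~\ref{lem:ray} gives $\omega_0\le e^7$.

Now let $j\ge1$ and $\Theta_{j,r}^{-1}x\in A_j$. Then $U(x)\le\ell_j$ and
$U(\Theta_{j,r}^{-1}x)>\ell_j/2$, while $U(c_j)\le\ell_j/4$. By convexity,
\begin{equation}\label{eq:drop}
\Delta_j(x,r)\ge r\ell_j/4
\qquad\text{and}\qquad
e^{-\Delta_j(x,r)/2}\le b_j(x),
\end{equation}
where $b_j(x)=1\{U(x)\le\ell_j\}\exp\{-\frac12(\ell_j/2-U(x))_+\}$. At most two
indices satisfy $U(x)\le\ell_j<4U(x)$, and $b_j(x)\le e^{-\ell_j/8}$ when
$\ell_j\ge4U(x)$. Hence $\sum_{j\ge1}b_j\le3$. Bounding one factor
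$e^{-\Delta_j/2}$ by \eqref{eq:drop} and the other by Lemma~\ref{lem:ray} gives
$\omega_j\le2e^{7/2}b_j$. Consequently
\begin{equation}\label{eq:rays}
\sum_{j=0}^J\int_{A_j}|\varphi_j-\varphi_j\circ\Theta_j|\,dF
\le CD\sqrt p\,F(S_0).
\end{equation}

\emph{Step 3: the shells.}
By \eqref{eq:drop}, $e^{-\Delta_j(x,r_j)}\le e^{-3}b_j(x)$ when $j\ge1$ and
$\Theta_j^{-1}x\in A_j$. The same substitution therefore gives
\[
\sum_{j=1}^JF\{y\in A_j:\Theta_jy\notin S_2\}
\le2e^{-3}\int_{S_2^c}\sum_{j\ge1}b_j\,dF\le\tfrac13F(S_2^c).
\]
If $y\in S_1\cap A_j$ and $\Theta_jy\in S_2$, then
$|\varphi_j(y)-\varphi_j(\Theta_jy)|=1$. So by \eqref{eq:rays},
\begin{equation}\label{eq:shell}
F(S_1\cap(K_J\setminus K_0))\le\tfrac13F(S_2^c)+CD\sqrt p\,F(S_0).
\end{equation}

\emph{Step 4: the center.}
Apply \eqref{eq:psi} to $\varphi_0\circ\Theta_0$. By \eqref{eq:grad},
Lemma~\ref{lem:ray} and $r_0=1/(2p)$,
\[
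\inf_b\int_{K_0}|\varphi_0\circ\Theta_0-b|\,dF
\le64\psi\sqrt p\int_{S_0}\frac{e^{7-r_0/\varrho_0}}{\varrho_0}\,dF
\le C\psi p^{3/2}F(S_0).
\]
Combine this with \eqref{eq:rays} and $|1-b|+|b|\ge1$ to get
\[
F(S_1\cap K_0)\wedge F(S_2\cap K_0)\le C\sqrt p\,(D+p\psi)F(S_0).
\]
Since $U(x/2)\le U(x)/2$, we have $\int e^{U/2}dF\le2^p$, and hence
$F(K_0^c)\le2^pe^{-24p}\le0.1$. Thus $F(S_2\cap K_0)\ge0.3\ge0.6F(S_1)$, and
\begin{equation}\label{eq:center}
F(S_1\cap K_0)\le C\sqrt p\,(D+p\psi)F(S_0).
\end{equation}

\emph{Step 5: the tail.}
Let $x\in S_1\setminus K_J$. Since $h(x)-s>H(x)$ and $h\le s$ on $S_2$,
Chebyshev's inequality gives $\int_{S_2}\alpha(x,y)q_*(y-x)\,dy\le1/16$. Moves that
lower $U$ are always accepted, so Lemma~\ref{lem:tail} gives
\[
\int_{S_2^c}1\{U(y)\le U(x)-6\}\,q_*(y-x)\,dy\ge\tfrac15-\tfrac1{16}\ge\tfrac18 .
\]
Multiply by $f(x)$, integrate over $x$, and use $f(x)\le e^{-6}f(y)$. The result is
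\begin{equation}\label{eq:far}
F(S_1\setminus K_J)\le8e^{-6}F(S_2^c).
\end{equation}
Adding \eqref{eq:shell}, \eqref{eq:center} and \eqref{eq:far} yields
\[
F(S_1)\le\tfrac12\{F(S_1)+F(S_0)\}+C\sqrt p\,(D+p\psi)F(S_0),
\]
which proves \eqref{eq:goal}.

\emph{Step 6: total variation.}
Lemmas~\ref{lem:tail} and~\ref{lem:overlap} show that $a=a(x)\ge1/(16N)$ for every
$x$. Taking $c\le1/32$ ensures $\gamma\le a/2$. The accepted part of $P(x,\cdot)$
has mass $a$, and its density with respect to $F$ is at most $q(0)/f(x)$. The
$L^2(F)$ norm of this density is therefore at most $\{aq(0)/f(x)\}^{1/2}$.
Conditioning on the time of the first acceptance gives
\[
d_{TV}(P^t(x,\cdot),F)\le(1-a)^t+\frac12\sqrt{\frac{aq(0)}{f(x)}}
\sum_{i=1}^t(1-a)^{i-1}(1-\gamma)^{t-i}.
\]
The sum is at most $(1-\gamma)^t/(a-\gamma)\le2(1-\gamma)^t/a$, and the stated
bound follows. \qed

\subsection{Proof of Proposition~\ref{prop:round}}\label{app:round}

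Suppose $c'+E'\subset K_j\subset c'+D'E'$ for a centered ellipsoid $E'$, and let
$U(x_0)\le1$. Set
\begin{equation}\label{eq:shrink}
c_j=(7x_0+c')/8,\qquad E_j=E'/8 .
\end{equation}
Then $U\le1+\ell_j/8\le\ell_j/4$ on $c_j+E_j$, and $K_j\subset c_j+16D'E_j$. For
$j\ge1$, John's theorem provides such an ellipsoid with $D'=p$.

For $j=0$, let $X\sim F(\cdot\mid K_0)$ have mean $c'$ and covariance $\Sigma$, and
take $E'=\{\Sigma^{1/2}w:\|w\|\le1\}$. A nonnegative random variable with a
log-concave density has standard deviation at most its mean \cite{KPB}. Applying
this to $\max_{y\in K_0}\langle w,y-X\rangle$ for each $w\ne0$ shows that
$c'+E'\subset K_0$.

Next let $y\in K_0$ and $r=1/\ell_0$. Since $U((1-r)x+ry)\le U(x)+1$, the density
of $(1-r)X+ry$ is at most $2e$ times that of $X$. By the Cauchy--Schwarz
inequality, the difference $r(y-c')$ of their means lies in $\sqrt{2e}\,E'$. So
$D'=3\ell_0=144p$ suffices. Finally, (I1) gives $\psi\le C\sqrt{\log(2p)}$, and
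Theorem~\ref{thm:main} gives \eqref{eq:headline}. \qed

\section{Proofs for Section~\ref{sec:glm}}\label{app:glm}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
(i) In both models $\nabla^2U\ge I$, and for logistic regression
$\nabla^2U\le R^2I$. For Poisson regression put
$W(\theta)=\sum_ie^{x_i^{\mathsf T}\theta}$ and $g=\|\nabla U(\theta)\|$. Strong
convexity gives $\|\theta\|\le g+\|\nabla U(0)\|\le g+R$, and so
$\|\nabla W(\theta)\|\le2g+2R$.

For $\mathcal I=\{i:x_i^{\mathsf T}\theta>0\}$, a multiple of $\theta$ solves
\eqref{eq:chi}. Let $w$ be a solution with $\|w\|\le\chi$. The terms of $W$
outside $\mathcal I$ are at most $1$, so
\[
W(\theta)\le n+\sum_{i\in\mathcal I}(x_i^{\mathsf T}w)\,e^{x_i^{\mathsf T}\theta}
\le n+\chi\left(\|\nabla W(\theta)\|+R\right)\le4\chi R(1+g).
\]
Thus $\nabla^2U\le(1+R^2W)I\le5\chi R^3(1+g)I$, and Proposition~\ref{prop:round}
applies.

(ii) By Cramer's rule, a feasible rational system \eqref{eq:chi} has a solution of
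bit length polynomial in $B$. This provides a computable $\bar\chi\ge\chi$ of the
stated size. Take for $\kappa$ an integer between $5\bar\chi R^3$ and
$10\bar\chi R^3$.

Each $K_j$ contains the ball of radius $1/\kappa$ about the mode, and lies in the
ball of radius $R'=R+\sqrt{2\ell_J}$ about the origin. In the Poisson case, $K_J$
also lies in the half-spaces $x_i^{\mathsf T}\theta\le\log(n+\ell_J+RR')$. On the
region cut out by these outer bounds, $U$ and $\nabla U$ can be evaluated in time
polynomial in $B$ and the number of bits requested. The ellipsoid method therefore
computes $\min U$ to any precision, together with a rational $x_0$ at which $U$ is
within $1$ of its minimum. It follows that each $K_j$ has a polynomial time weak
separation oracle.

For a convex body with such an oracle and known inner and outer radii,
\cite[Theorem 4.6.1]{GLS} finds in deterministic polynomial time an ellipsoid with
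$c'+E'\subset K_j\subset c'+(p+1)\sqrt p\,E'$. By \eqref{eq:shrink} and (I2),
Assumption~\ref{as:round} then holds with $D,\psi\le Cp^{3/2}$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Wedges}

For a unit vector $e$ write $z_e=\langle z,e\rangle$ and $z_\perp=z-z_ee$.

\begin{lemma}\label{lem:wedge}
Let $p\ge2$, and suppose $f$ is at most $50$ times some $N(\mu,I)$ density.
Suppose there are a point $x_0$, a unit vector $e$, and numbers $G_0\ge100$ and
$G_1\ge16G_0$ such that
\begin{align}
U(x_0+z)-U(x_0)&\ge G_1|z_e|-G_0\|z_\perp\|-1&&\text{for all }z,\label{eq:w1}\\
U(x_0+z)-U(x_0)&\le3&&\text{if }\|z_\perp\|\le1/G_0,\ -1/G_1\le z_e\le0.\label{eq:w2}
\end{align}
Put $\lambda=G_0/G_1$. For every symmetric $q$, with $Z\sim q$,
\begin{equation}\label{eq:cone}
1-\rho\le2\Pr\left(|Z_e|<\sqrt\lambda\,\|Z\|\right)+Cp\sqrt\lambda .
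\end{equation}
For every elliptical $q$, $\ 1-\rho\le Cp\lambda^{1/8}$.
\end{lemma}
\begin{proof}
Let $T$ be a centered cube in $e^\perp$ with side $1/(G_0\sqrt p)$ and volume
$|T|$, and let $S=\{x_0+w:w_\perp\in T\}$. The Gaussian bound on $f$ gives
$F(S)\le1/2$, and \eqref{eq:w2} gives $F(S)\ge e^{-3}f(x_0)|T|/G_1$. We have
$\mathcal E(1_S)=\mathbb E\,\Phi(Z)$, where
\[
\Phi(z)=\int1\{x\in S,\ x+z\notin S\}\,\{f(x)\wedge f(x+z)\}\,dx\le F(S).
\]
Bound the minimum by the geometric mean and apply \eqref{eq:w1}. Since
$|T\setminus(T-z_\perp)|\le pG_0\|z\||T|$ and
$|w_e|+|w_e+z_e|\ge(|w_e|+|z_e|)/2$, integration over $w_e$ gives
\[
\Phi(z)\le CF(S)\,pG_0\|z\|\exp\left(G_0\|z\|/2-G_1|z_e|/4\right).
\]
If $|z_e|\ge\sqrt\lambda\|z\|$, the exponent is at most $-\sqrt\lambda G_1\|z\|/8$.
Then $\Phi(z)\le Cp\sqrt\lambda F(S)$, whatever the length of $z$. Taking $h=1_S$
in \eqref{eq:var} proves \eqref{eq:cone}.

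Next take $h(x)=x_e$, which is allowed in \eqref{eq:var} by truncation. Its density
under $F$ is at most $50$, so $\Var_F(h)\ge c$. Also
$\int f(x)\wedge f(x+z)\,dx\le50e^{-\|z\|^2/8}$. Hence
\begin{equation}\label{eq:lin}
1-\rho\le C\,\mathbb E\left(Z_e^2/\|Z\|^2\right).
\end{equation}

If $q$ is elliptical, the direction of $Z$ is distributed as that of a centered
Gaussian vector $Y$ with $\mathbb E\|Y\|^2=1$. Let $\varsigma$ be the standard
deviation of $Y_e$. If $\varsigma\ge\lambda^{1/4}$, the probability in
\eqref{eq:cone} is at most
\[
\Pr(\|Y\|>\lambda^{-1/8})+\Pr(|Y_e|<\lambda^{3/8})\le2\lambda^{1/8}.
\]
Suppose instead that $\varsigma<\lambda^{1/4}$. Since $Y$ has variance at least
$1/p$ in some direction, the expectation in \eqref{eq:lin} is at most
\[
\Pr(\|Y\|\le\lambda^{1/8})+\varsigma^2\lambda^{-1/4}
\le\sqrt p\,\lambda^{1/8}+\lambda^{1/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:plane}

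Let $L\ge1$ be an integer and $b\ge64$. For $1\le j\le L$, let $u_j\in\R^2$ be the
unit vector at angle $\pi j/L$, and let $e_j$ be a unit vector orthogonal to it.
Define the convex functions
\[
W_j(x)=b^{5j}\left(b|\langle e_j,x\rangle|+\langle u_j,x\rangle-b^{3j}\right)_+,
\qquad W=\sum_{j=1}^LW_j .
\]
The function $W_j$ is $2b^{5j+1}$-Lipschitz and vanishes for
$\|x\|\le b^{3j-1}/2$. So $W$ is $\Gamma$-Lipschitz with $\Gamma=4b^{5L+1}$.
Convolve $W$ with a standard symmetric mollifier of radius $1/(2\Gamma)$, call the
result $\bar W$, and set $U=\|x\|^2/2+\bar W$. Then
\[
0\le\bar W-W\le\tfrac12,\qquad I\le\nabla^2U\le Cb^{10L+2}I .
\]
Also $\bar W\ge0$ vanishes for $\|x\|\le2$, so $f$ is at most twice the $N(0,I)$
density.

Fix $j$, and take $x_0=2b^{3j}u_j$ and $e=e_j$. Then
\[
W_j(x_0+z)-W_j(x_0)\ge b^{5j}\left(b|z_e|+\langle u_j,z\rangle\right),
\]
with equality for $\|z\|\le1$. On the unit ball about $x_0$, the $W_i$ with $i>j$
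vanish. So the convex function $\|x\|^2/2+\sum_{i\ne j}W_i$ has Lipschitz constant
at most $2b^{3j}+1+4b^{5j-4}\le b^{5j}$ on that ball. It follows that
\eqref{eq:w1} and \eqref{eq:w2} hold with $G_0=2b^{5j}$ and $G_1=(b-1)b^{5j}$,
that is, with $\lambda=2/(b-1)$.

For (i), take $L=1$ and $b=(\kappa/C)^{1/12}$, and apply the last assertion of
Lemma~\ref{lem:wedge}.

For (ii), take $b=64L^2$. Then $\sqrt\lambda\le1/(4L)$, so the $L$ double cones
$\{|\langle z,e_j\rangle|<\sqrt\lambda\|z\|\}$ are disjoint. One of them has
probability at most $1/L$ under $q$, and \eqref{eq:cone} gives $1-\rho\le C/L$.
The largest $L$ with $C(64L^2)^{10L+2}\le\kappa$ is at least
$c\log\kappa/\log\log\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\emph{The data.}
Let $\mathcal P$ be the set of ordered pairs $(i,j)$ of vertices that are equal or
adjacent. Let $\tau=2^{-C_0p^r}$, where $C_0$ is a large universal integer. Write
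$\theta=(u,v)\in\R^d\times\R$ and define
\begin{gather*}
A(u)=\sum_{i,j=1}^de^{\tau^3(u_i+u_j)},\qquad
A'(u)=k\sum_{(i,j)\in\mathcal P}e^{\tau^3(u_i+u_j)},\\
W=Ae^{-\tau^2v}+A'e^{\tau^2v},\qquad
V=\tfrac12\|\theta\|^2+W,\qquad
U=V+\exp(2d^2\tau^{-4}v).
\end{gather*}
This is the Poisson posterior \eqref{eq:glm} with all counts zero and at most
$d^3+1$ observations, each of polynomial bit length. The covariates appearing in
$W$ have norm at most $2\tau^2$. Hence $\|\nabla W(0)\|\le2d^3\tau^2\le1$, and for
$\|z\|\le1/(2\tau^2)$,
\begin{equation}\label{eq:taylor}
W(\theta+z)\le W(\theta)+\langle\nabla W(\theta),z\rangle
+4\tau^4W(\theta)\|z\|^2 .
\end{equation}

\emph{Proof of (i).}
The Motzkin--Straus theorem \cite{MS} states that the minimum of
$\sum_{(i,j)\in\mathcal P}w_iw_j$ over probability vectors $w$ is the reciprocal of
the independence number. So in this case $A\le A'$ everywhere.

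Fix $\theta$, and let $g=\nabla V(\theta)$ and $\sigma=p^{-1/2}$. Strong convexity
gives $\|\theta\|\le\|g\|+1$. Since $\sum_{i\le d}(g_i-u_i)=2\tau^3W$,
\begin{equation}\label{eq:self}
\tau^4W\le\tau\sqrt d\,(\|g\|+1)\le\sigma(\|g\|+1)/1000 .
\end{equation}
If $v>-4$, then $A\le A'$ shows that the last coordinate of $g$ satisfies
\[
g_v\ge v+\tau^2Ae^{-\tau^2v}\left(e^{2\tau^2v}-1\right)\ge-4-8\tau^4W .
\]
In that case let $\tilde g$ be $g$ with $g_v$ replaced by its positive part. If
$v\le-4$, let $\tilde g=g$. Either way $\|g-\tilde g\|\le4+8\tau^4W$.

For $Z\sim N(0,\sigma^2I)$, consider the event on which $\|Z\|\le4$ and
$\langle\tilde g,Z\rangle\le-\sigma\|\tilde g\|/10$, and on which also $Z_v\le0$ if
$v>-4$. Two centered jointly Gaussian variables with nonnegative correlation are
both nonpositive with probability at least $1/4$. So the event has probability at
least $1/4-0.04-1/16\ge1/8$. On it, the last term of $U$ increases by at most $1$.
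By \eqref{eq:taylor} and \eqref{eq:self}, on the same event,
\[
V(\theta+Z)-V(\theta)\le-\sigma\|g\|/10+25+100\tau^4W\le26 .
\]
Thus $a(\theta)\ge a_0=e^{-27}/8$ for all $\theta$.

The rest follows \cite{ALPW}. If $f(y)\ge f(y')$ then
$\alpha(y',\cdot)\ge\alpha(y,\cdot)$. So when $\|y-y'\|\le a_0\sigma$, the accepted
parts of $P(y,\cdot)$ and $P(y',\cdot)$ share mass at least $a_0/2$. For bounded
$h$ put $H(x)^2=(2/a_0)\int(h(x)-h(y))^2P(x,dy)$. By \eqref{eq:mink}, the sets
$S_1,S_2$ in \eqref{eq:sets} are at distance at least $a_0\sigma$. Applying (I3) to
$d_2/(d_1+d_2)$, now with Euclidean distances, gives
$F(S_1)\wedge F(S_2)\le CF(S_0)/\sigma$. If $F(S_1)\le1/2$ then
$F(S_1)\le F(S_2)+F(S_0)$, so Lemma~\ref{lem:cheeger} applies with
$\Lambda=C\sqrt p$. Therefore $1-\rho\ge c/p$.

\emph{Proof of (ii).}
We check the hypotheses of Lemma~\ref{lem:wedge}. By convexity,
$U\ge\|\theta\|^2/2+W(0)+\langle\nabla W(0),\theta\rangle$. By \eqref{eq:taylor},
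$U\le\|\theta\|^2/2+W(0)+2$ on $\{\|\theta\|^2\le2p,\ v\le0\}$, a set of standard
normal probability at least $1/4$. So $f$ is at most $4e^{5/2}<50$ times the
$N(-\nabla W(0),I)$ density.

Put $\beta=\tau^{-3}$. Let $x_0=(u,0)$, where $u_i=\beta\log\beta$ on an independent
set of size $k+1$ and $u_i=0$ elsewhere. At this point
\[
(k+1)^2\beta^2\le A\le d^2\beta^2,\qquad
A'\le k(k+1)\beta^2+kd^2\beta,\qquad W\le d^3\beta^2 .
\]
Hence $\partial_vV(x_0)=-G_1$, where $G_1=\tau^2(A-A')$ lies in
$[\tau^{-4},d^2\tau^{-4}]$. Also $\|\nabla_uV(x_0)\|\le G_0$, where
$G_0=3d^3\beta\log\beta$.

Take $e$ to be the $v$ direction. Convexity of $V$, together with
$\exp(2d^2\tau^{-4}z_e)\ge2G_1(z_e)_+$, gives \eqref{eq:w1}. For $z$ as in
\eqref{eq:w2}, the last term of $U$ does not increase and $\|z\|^2\le2\tau^6$. So
\eqref{eq:taylor} bounds the increase of $U$ by $2+\tau^6+8d^3\tau^4\le3$. Finally
$\lambda\le9d^3\tau\log(1/\tau)\le\tau^{1/2}$. Lemma~\ref{lem:wedge} gives
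\[
1-\rho\le Cp\,\tau^{1/16}\le8^{-p^r}
\]
for every elliptical proposal, provided $C_0$ is large enough. This proves (ii).

For all large $p$, the ratio of $c/p$ to $8^{-p^r}$ exceeds $4^{p^r}$. An
approximation of $1-\rho$ within a factor $2^{p^r}$ would then decide the
independent set problem, which is NP-complete. \qed

\end{document}
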